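\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Mn}{M${}^\natural$}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Ascending Auctions with Frictions:\\ A Short Proof via the Greatest Stable Direction}
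\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Oki and Sato (2026). In a market with strong substitutes valuations and piecewise-linear payment functions, an ascending auction reaches the minimum Walrasian equilibrium in finitely many steps, and each update direction is computed in strongly polynomial time from demand and exchange oracles.

The proof rests on one observation: among the admissible directions that raise no price faster than unit speed, there is a componentwise \emph{greatest} one. It comes from the dual of an ordinary linear program, and finite termination follows by comparing it with the average of all later directions. No lexicographic perturbation is needed, and existence of the minimum equilibrium is a conclusion of the proof. Our direction differs from that of Oki and Sato. Some change is necessary: with their direction and their stopping rule as written, the auction runs forever on a market with two goods. We also prove that their direction gives a finite auction if it is recomputed whenever a demand set or a slope changes.
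\end{abstract}

\section{Introduction}
A \emph{Walrasian equilibrium} of a market with indivisible goods consists of prices and a division of the supply that gives every buyer a favorite bundle. Kelso and Crawford~\cite{KC} proved that one exists under gross substitutes, a condition that Fujishige and Yang~\cite{FY} identified with \Mn-concavity. The auctions of Gul and Stacchetti~\cite{GS} and Ausubel~\cite{Aus} find the minimum equilibrium prices by repeatedly raising, at a common speed, the prices in the minimal maximally over-demanded set.

Taxes and fees create \emph{frictions}: one price leads to different payments for different buyers. A uniform increase may then change the over-demanded set at once. Oki and Sato~\cite{OS} therefore let prices rise at different speeds, along a direction that leaves this set locally unchanged. We call such a direction \emph{stable}. Their auction follows a stable direction until it ceases to be stable, and then computes another.

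The aim of this paper is a simple proof of their main result \cite[Theorems~3.1, 3.2 and~4.4]{OS}, in the following form.

\begin{theorem}\label{thm:main}
Consider a market with multi-unit supplies, \Mn-concave valuations, and a piecewise-linear payment function for each buyer and good. There is a rule for choosing directions with the following properties.
\begin{itemize}
\item[{\rm (i)}] Whenever some set is over-demanded, the rule returns a stable direction in strongly polynomial time, using only the current slopes of the payment functions and the demand and exchange oracles.
\item[{\rm (ii)}] The auction with this rule ends after finitely many iterations.
\item[{\rm (iii)}] Its output is the minimum equilibrium price vector.
\end{itemize}
\end{theorem}

The model, the oracles, the stability condition and the stopping rule are those of~\cite{OS}. Only the choice among stable directions is different.

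\subsection{Our Contributions}

\textbf{(1) The Greatest Stable Direction.}
In logarithmic coordinates, a direction is stable exactly when a certain concave supermodular function is strictly smaller at every point below it. It follows in a few lines that the least maximizer of this function on the nonpositive orthant gives the greatest stable direction $d\le\ones$.

\textbf{(2) Termination by Averaging.}
In an infinite run, the average of all directions from a late iteration onward would itself be stable. It would thus be dominated by the direction of that iteration. For a suitable iteration this forces the two to be equal, and the auction reaches its limit in one step.

\textbf{(3) Correctness from Submodularity.}
Two instances of the submodular inequality for indirect utility show that the auction never passes an equilibrium price vector and never creates under-demand. This also proves that the minimum equilibrium exists.

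\textbf{(4) The Original Direction.}
Read literally, Algorithms~1 and~2 of~\cite{OS} need not terminate (Appendix~\ref{app:example}), so either the direction or the stopping rule must change. Theorem~\ref{thm:main} changes the direction. Appendix~\ref{app:original} justifies the other repair. The proof of Theorem~\ref{thm:main} uses neither appendix.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Both use textbook facts on \Mn-convexity and standard algorithms for unweighted and weighted polymatroid problems.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.2cm}p{7.1cm}p{5.1cm}}
\toprule
 & \textbf{Oki and Sato~\cite{OS}} & \textbf{This paper}\\
\midrule
Direction & Lexicographic polymatroid sum, perturbation of convex flows, local estimate of the dual objective & One linear program and its dual\\
Termination & Count of over-demanded sets, then four types of events & The same count, then one average\\
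Equilibrium & Refined substitutes condition, decomposition of rank functions, existence and lattice theorems~\cite{FJJT,Sch} & Submodularity of indirect utility\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with Related Literature}
Table~\ref{tab} compares our argument with that of~\cite{OS}, the only earlier one we know at this level of generality. The auction format and the notion of stability are due to Oki and Sato. So are the local description of demand in Lemma~\ref{lem:move} and the equivalence of (a) and (b) in Theorem~\ref{thm:char}; see \cite[Proposition~3.8 and Theorem~3.10]{OS}. We prove what we need of both.

Balkanski, En and Faenza~\cite{BEF} compute the minimum equilibrium for unit supplies with value oracles. They combine alternating trees with weighted matroid intersection and update an allocation along with the prices. They state a polynomial bound, whose proof is questioned in \cite[Section~5]{OS}. Like~\cite{OS}, we claim only a finite number of iterations.

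\subsection{Other Related Work}
Several of our tools are borrowed. Obtaining price speeds from the dual of a problem weighted by logarithms of slopes goes back to Alkan~\cite{Alk} and is used in~\cite{DHW,BEF,OS}. The use of submodular indirect utility to rule out overshooting follows Ausubel~\cite{Aus}; see also~\cite{MSY}. Lemma~\ref{lem:count} is the counting argument of~\cite{GS}, as extended in \cite[Proposition~5.1]{OS}. Finally, Theorem~\ref{thm:greatest} is an analogue, for directions, of a known fact about sets: the minimal maximizer of over-demand is the largest excess-demand set. See Andersson, Andersson and Talman~\cite{AAT}, and Murota and Shioura~\cite{MS} for its history and for multi-unit demands.

\subsubsection*{Organization of the Paper}
Section~\ref{sec:prelim} fixes the model and lists the standard results we use. Section~\ref{sec:auction} describes the auction and proves part~(iii) of Theorem~\ref{thm:main}. Sections~\ref{sec:direction} and~\ref{sec:finite} prove parts~(i) and~(ii), and Section~\ref{sec:conclusion} concludes.

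\section{Preliminaries}\label{sec:prelim}
Let $M=\{1,\dots,m\}$ be the set of goods and $N=\{1,\dots,n\}$ the set of buyers. For $x\in\R^M$ and $S\subseteq M$, put $x(S)\coloneqq\sum_{j\in S}x_j$. We write $\chi_S$ for the characteristic vector of $S$, with $\chi_j\coloneqq\chi_{\{j\}}$ and $\chi_0\coloneqq\zeros$. The order $\le$, the maximum $\vee$ and the minimum $\wedge$ are componentwise, and $x\lneq y$ means $x\le y$ and $x\ne y$. For price vectors $p$ and $p'$, the symbol $[p,p')$ denotes the line segment from $p$ to $p'$ with $p'$ removed.

\subsection{The Model}
Good $j$ has an integer supply $s_j\ge1$; goods with no supply can be deleted. A \emph{bundle} is an integer vector $x$ with $\zeros\le x\le s$. Buyer $i$ has a monotone real valuation $v_i$ on bundles with $v_i(\zeros)=0$. It is \emph{\Mn-concave}: whenever $x_j>y_j$, there is $k$ with $k=0$ or $x_k<y_k$ such that
\begin{equation}\label{eq:exc}
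v_i(x)+v_i(y)\le v_i(x-\chi_j+\chi_k)+v_i(y+\chi_j-\chi_k).
\end{equation}
At prices $p\in\R^M_+$, buyer $i$ pays $q_{ij}(p_j)$ per unit of good $j$. Each $q_{ij}$ is continuous and strictly increasing, has finitely many linear pieces on each bounded interval, vanishes at $0$, and attains the value $v_i(\chi_j)$. Its right derivative $q'_{ij}$ is called the \emph{slope}. With $q_i(p)\coloneqq(q_{ij}(p_j))_{j\in M}$, the \emph{demand sets} and the set of \emph{excess demand vectors} are
\[
D_i(p)\coloneqq\argmax_x\{v_i(x)-\ip{q_i(p),x}\},\qquad
E(p)\coloneqq\sum_{i\in N}D_i(p)-s.
\]
We call $p$ an \emph{equilibrium price vector} if $\zeros\in E(p)$.

The \emph{demand oracle} returns a minimal element of $D_i(p)$. Given $x\in D_i(p)$ and distinct $j,k\in M\cup\{0\}$, the \emph{exchange oracle} returns the largest $\alpha$ with $x-\alpha\chi_j+\alpha\chi_k\in D_i(p)$. As in \cite[Algorithm~2]{OS}, we compute with real numbers and allow logarithms and exponentials.

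\subsection{Discrete Convexity and Polymatroid Theory}
A nonempty set $Q\subseteq\Z^M$ is \emph{\Mn-convex} if the function equal to $0$ on $Q$ and $-\infty$ elsewhere is \Mn-concave. Equivalently, $Q$ is the set of integer points of an integral generalized polymatroid. The next two facts are textbook material; see \cite[Chapters~4, 6 and~8]{Mur} and \cite[Section~3]{Fuj}.

\begin{fact}\label{fact:fn}
Let $v$ be \Mn-concave with a finite effective domain. Then $V(c)\coloneqq\max_x\{v(x)-\ip{c,x}\}$ satisfies $V(c)+V(c')\ge V(c\vee c')+V(c\wedge c')$ for all $c,c'\in\R^M$. For each $c$, the maximizers form an \Mn-convex set.
\end{fact}

\begin{fact}\label{fact:set}
Minkowski sums and integer translates of \Mn-convex sets are \Mn-convex. A finite \Mn-convex set $Q$ has the following properties.
\begin{itemize}
\item[{\rm (i)}] An integer vector $y$ lies in $Q$ if and only if $\min_{x\in Q}x(S)\le y(S)\le\max_{x\in Q}x(S)$ for all $S\subseteq M$.
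\item[{\rm (ii)}] Given a chain of subsets of $M$, some point of $Q$ minimizes $x(S)$ for all $S$ in the chain simultaneously. The same holds for maximization.
\item[{\rm (iii)}] A point $x\in Q$ minimizes a linear function over $Q$ if and only if no point $x-\chi_j+\chi_k\in Q$ with $j,k\in M\cup\{0\}$ has a smaller value.
\end{itemize}
\end{fact}

In particular, $D_i(p)$ and $E(p)$ are \Mn-convex. The \emph{level sets} of $c\in\R^M_+$ are the nonempty sets $\{c>\theta\}\coloneqq\{j\mid c_j>\theta\}$ with $\theta\ge0$. They form a chain, and
\begin{equation}\label{eq:layer}
\ip{c,x}=\int_0^\infty x(\{c>\theta\})\,d\theta .
\end{equation}
By Fact~\ref{fact:set}(ii), a point minimizes $\ip{c,x}$ over $Q$ if and only if it minimizes $x(S)$ for every level set $S$ of $c$. We call this the \emph{greedy criterion}.

As in~\cite{OS}, weighted polymatroid optimization serves as a subroutine.

\begin{fact}[\cite{FRZ}; see also {\cite[Section~5]{Fuj}}]\label{fact:alg}
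Let $Q_1,\dots,Q_n$ be \Mn-convex sets of bundles, each given by one point and an exchange oracle. Let $c_i\in\R^M$, and let $\underline b,\overline b$ have integer or infinite entries. If the linear program
\[
\min\Bigl\{\sum_{i}\ip{c_i,x_i}\Bigm| x_i\in\conv Q_i\ (i\in N),\ \ \underline b\le\sum_{i}x_i\le\overline b\Bigr\}
\]
is feasible, then an integral optimal solution can be found in strongly polynomial time.
\end{fact}

This is the minimum-cost submodular flow problem on the following network. There are arcs $(i,j)\to j$ of cost $c_{ij}$, arcs $j\to o$ with bounds $\underline b_j$ and $\overline b_j$, and arcs $o\to(i,0)$. The net outflows at $(i,1),\dots,(i,m),(i,0)$ must equal $(x_i,-x_i(M))$ for some $x_i\in\conv Q_i$, and all other net outflows are zero. These vectors form an integral base polyhedron whose exchange capacities are given by the oracles.

\subsection{Over-demandedness}
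For $S\subseteq M$, define
\[
\cO(S;p)\coloneqq\min_{z\in E(p)}z(S),\qquad \cU(S;p)\coloneqq\max_{z\in E(p)}z(S).
\]
The set $S$ is \emph{over-demanded} if $\cO(S;p)>0$ and \emph{under-demanded} if $\cU(S;p)<0$. By Fact~\ref{fact:set}(i), $p$ is an equilibrium price vector if and only if there is no set of either kind.

Applying Fact~\ref{fact:set}(ii) to the chain $S\cap T\subseteq S\cup T$ shows that $\cO(\cdot\,;p)$ is supermodular. It therefore has a least maximizer $X^*(p)$, which is empty exactly when no set is over-demanded. The algorithm of Eickhoff et al.~\cite{Eic} finds $X^*(p)$ in strongly polynomial time from the two oracles. It uses only the demand sets at the fixed price $p$, so frictions do not affect it.

Fix $K$ with $q_{ij}(K)>v_i(\chi_j)$ for all $i$ and $j$. Taking $y=\zeros$ in \eqref{eq:exc} gives $v_i(x)-v_i(x-\chi_j)\le v_i(\chi_j)$. Hence no demanded bundle contains a good priced at $K$ or more, and
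\begin{equation}\label{eq:bound}
p_j<K\quad\text{for all } j\in X^*(p).
\end{equation}

\section{The Ascending Auction}\label{sec:auction}

\subsection{Overview of the Mechanism}
A nonzero vector $d\in\R^M_+$ is \emph{stable at $p$} if
\[
X^*(p+\varepsilon d)=\supp d\quad\text{for all sufficiently small }\varepsilon\ge0 .
\]
This is the Local Stability Condition of~\cite{OS}. The auction is Algorithm~\ref{alg:auction}.

\begin{algorithm}[ht]
\caption{\textsc{Ascending Auction}}\label{alg:auction}
\begin{algorithmic}[1]
\STATE Set $p\coloneqq\zeros$.
\STATE If $X^*(p)=\emptyset$, output $p$ and stop.
\STATE Let $d$ be the greatest direction that is stable at $p$ and satisfies $d\le\ones$.
\STATE Let $\lambda>0$ be least such that $d$ is not stable at $p+\lambda d$. Set $p\coloneqq p+\lambda d$ and go to Line~2.
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:direction} shows that the direction in Line~3 exists. The step size in Line~4 exists because stability at a point persists slightly beyond it, and eventually fails by \eqref{eq:bound}. Line~4 merges the stopping events (a) and (b) of~\cite{OS}. As there, the auctioneer observes this event, and the running-time claim concerns the direction.

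\begin{theorem}\label{thm:finite}
Algorithm~\ref{alg:auction} stops after finitely many iterations.
\end{theorem}

\begin{theorem}\label{thm:min}
The output of Algorithm~\ref{alg:auction} is an equilibrium price vector, and it lies below every equilibrium price vector.
\end{theorem}

Theorem~\ref{thm:finite} is proved in Section~\ref{sec:finite}. The proof of Theorem~\ref{thm:min} works for any choice of stable directions. It uses only that each step, from $p$ to $p'\gneq p$, satisfies
\begin{equation}\label{eq:step}
X^*(r)=\supp(p'-p)\quad\text{for all } r\in[p,p').
\end{equation}

\subsection{Demand under Price Changes}
The \emph{state} at $p$ is the list of all demand sets $D_i(p)$ and slopes $q'_{ij}(p_j)$. By \eqref{eq:bound} and \eqref{eq:step}, the auction stays in $[0,K]^M$, where only finitely many states occur.

\begin{lemma}\label{lem:local}
Fix $p$. For every $r\ne p$ close enough to $p$, the state is constant on $[r,p)$, and
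\[
D_i(r)=\argmin_{x\in D_i(p)}\ip{q_i(r)-q_i(p),x}\qquad(i\in N).
\]
In particular, $\cO(\cdot\,;p)\le\cO(\cdot\,;r)$ and $\cU(\cdot\,;p)\ge\cU(\cdot\,;r)$.
\end{lemma}
\begin{proof}
By continuity, bundles outside $D_i(p)$ remain suboptimal near $p$, which gives the formula. Near $p$, the difference $q_{ij}(r_j)-q_{ij}(p_j)$ is $r_j-p_j$ times the left or right derivative at $p_j$. Moving $r$ straight toward $p$ thus only rescales the objective in the formula, and changes no slope before $p$ is reached.
\end{proof}

By compactness, every closed segment therefore splits into finitely many points and open intervals on which the state is constant.

\begin{lemma}\label{lem:two}
Let $p\le p'$ and $Z\coloneqq\supp(p'-p)$. For every $S\subseteq M$,
\begin{align}
\cO(S;p)&\le\cO(S\cap Z;p)+\cO(S\setminus Z;p'),\label{eq:O}\\
\cU(S;p')&\ge\cU(S\cap Z;p')+\cU(S\setminus Z;p).\label{eq:U}
\end{align}
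\end{lemma}
\begin{proof}
Fix a buyer $i$, and let $V$ be the function of Fact~\ref{fact:fn} for $v_i$. The vectors $c\coloneqq q_i(p)$ and $c'\coloneqq q_i(p')$ satisfy $c\le c'$, with strict inequality exactly on $Z$. For small $\varepsilon>0$, submodularity gives
\begin{align*}
V(c+\varepsilon\chi_S)+V(c')&\ge V(c+\varepsilon\chi_{S\cap Z})+V(c'+\varepsilon\chi_{S\setminus Z}),\\
V(c'-\varepsilon\chi_S)+V(c)&\ge V(c'-\varepsilon\chi_{S\cap Z})+V(c-\varepsilon\chi_{S\setminus Z}).
\end{align*}
For every $T\subseteq M$ we have
\[
V(c+\varepsilon\chi_T)=V(c)-\varepsilon\min_{x\in D_i(p)}x(T),\qquad
V(c-\varepsilon\chi_T)=V(c)+\varepsilon\max_{x\in D_i(p)}x(T),
\]
and likewise for $c'$ and $p'$. Substitute these, sum over the buyers, and subtract the supplies.
\end{proof}

\subsection{Convergence to the Minimum Equilibrium}
\begin{proof}[Proof of Theorem~\ref{thm:min}]
We first show that no set is under-demanded at any iterate. This holds at $p=\zeros$, where $s\in D_i(\zeros)$ by monotonicity. Suppose that it holds at $p$, and consider a step to $p'$ with $X\coloneqq\supp(p'-p)$. Take $r\in[p,p')$ close to $p'$. For $Y\subseteq X$,
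\[
\cU(Y;p')\ge\cU(Y;r)\ge\cO(X;r)-\cO(X\setminus Y;r)\ge0 .
\]
The first inequality is Lemma~\ref{lem:local}. For the second, evaluate $z(Y)$ at a point $z\in E(r)$ that minimizes $z(X\setminus Y)$. The third holds because $X=X^*(r)$. Now \eqref{eq:U} with $Z=X$ shows that no set is under-demanded at $p'$. At the output no set is over-demanded either, so it is an equilibrium price vector.

Next let $\bar p$ be any equilibrium price vector. Suppose that a step with support $X$ leads from $p\le\bar p$ to $p'\not\le\bar p$, and let $r\in[p,p')$ be its last point with $r\le\bar p$. Then $Z\coloneqq\supp(\bar p-r)$ misses some good of $X$. By \eqref{eq:O},
\[
\cO(X;r)\le\cO(X\cap Z;r)+\cO(X\setminus Z;\bar p)\le\cO(X\cap Z;r).
\]
This is impossible, since $X$ is the least maximizer of $\cO(\cdot\,;r)$. Hence all iterates lie below $\bar p$.
\end{proof}

Given the output $p$, an equilibrium allocation is found by Fact~\ref{fact:alg} with $Q_i=D_i(p)$ and $\underline b=\overline b=s$.

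\section{Computing the Directions}\label{sec:direction}
Fix $p$ with $X\coloneqq X^*(p)\ne\emptyset$. We regard $\R^X$ as the set of vectors in $\R^M$ that vanish outside $X$. For $t\in\R^X$, let $e^t$ have entries $e^{t_j}$ on $X$ and $0$ elsewhere. Every direction with support $X$ has this form, and $e^t\le\ones$ means $t\le\zeros$. Define $a_i\in\R^X$ by $a_{ij}\coloneqq\log q'_{ij}(p_j)$, and put
\[
B_i\coloneqq\argmin_{x\in D_i(p)}x(X),\qquad
F(t)\coloneqq\sum_{i\in N}\min_{x\in B_i}\ip{a_i+t,x}-\ip{t,s}\quad(t\in\R^X).
\]
The function $F$ is concave. By Fact~\ref{fact:fn}, each $B_i$ is \Mn-convex and $F$ is supermodular.

\subsection{Characterization of Stable Directions}
In this subsection we fix $t\in\R^X$ and put $r\coloneqq p+\varepsilon e^t$, where $\varepsilon>0$ is small enough for Lemma~\ref{lem:local}. Thus $e^t$ is stable at $p$ if and only if $X^*(r)=X$.

\begin{lemma}\label{lem:move}
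We have $D_i(r)=\argmin_{x\in B_i}\ip{a_i+t,x}$ for each $i$, and $\cO(S;r)=\cO(S;p)$ for all $S\supseteq X$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}, $D_i(r)$ consists of the minimizers of $\ip{e^{a_i+t},x}$ over $D_i(p)$. For a large constant $C$, the vectors $e^{a_i+t}$ and $a_i+t+C\chi_X$ have the same level sets, the largest being $X$. By the greedy criterion they have the same minimizers, and these lie in $B_i$. Since $x(X)$ is constant on $B_i$, the first claim follows. A set $S\supseteq X$ extends the chain of level sets. So by Fact~\ref{fact:set}(ii), some point of $D_i(r)$ minimizes $x(S)$ over $D_i(p)$, which proves the second claim.
\end{proof}

\begin{theorem}\label{thm:char}
The following are equivalent:
\begin{itemize}
\item[{\rm (a)}] $e^t$ is stable at $p$;
\item[{\rm (b)}] $\cU(Y;r)>0$ for every nonempty $Y\subseteq X$;
\item[{\rm (c)}] $F(t')<F(t)$ for every $t'\in\R^X$ with $t'\lneq t$.
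\end{itemize}
\end{theorem}
\begin{proof}
(a) $\Leftrightarrow$ (b): Since $D_i(r)\subseteq B_i$, the sum $z(X)$ is constant on $E(r)$. Hence $\cU(Y;r)=\cO(X;r)-\cO(X\setminus Y;r)$ for $Y\subseteq X$. So (b) says that $\cO(\cdot\,;r)$ is strictly larger at $X$ than at every proper subset, which (a) implies. Conversely, Lemma~\ref{lem:move} and $X=X^*(p)$ give $\cO(S\cup X;r)\le\cO(X;r)$ for every $S$. By supermodularity, $\cO(S;r)\le\cO(S\cap X;r)$. Under (b), the right-hand side is at most $\cO(X;r)$, with equality only if $S\supseteq X$. Thus $X^*(r)=X$.

(b) $\Leftrightarrow$ (c): Let $h\in\R^X_+$ be nonzero. For small $\xi>0$, Lemma~\ref{lem:move}, equation \eqref{eq:layer} and Fact~\ref{fact:set}(ii) give
\[
F(t)-F(t-\xi h)=\xi\max_{z\in E(r)}\ip{h,z}=\xi\int_0^\infty\cU(\{h>\theta\};r)\,d\theta .
\]
If (c) holds, take $h=\chi_Y$ to get (b). If (b) holds, the integral is positive, and concavity yields $F(t-h)<F(t)$.
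\end{proof}

\subsection{The Greatest Stable Direction}
\begin{theorem}\label{thm:greatest}
Among the directions $d\le\ones$ that are stable at $p$, there is a componentwise greatest one. It depends only on the state at $p$, and it can be computed in strongly polynomial time from the slopes and the two oracles.
\end{theorem}
\begin{proof}
\emph{The function $F$ attains its maximum on $\{t\le\zeros\}$.}
Let $t\le\zeros$. The sets $X\setminus Y$, where $Y$ is empty or a level set of $-t$, form a chain. Choose $x_i\in D_i(p)$ minimizing $x(S)$ for all $S$ in this chain, and put $z\coloneqq\sum_ix_i-s$. Then $x_i\in B_i$. Since $X$ is the least maximizer of the integer-valued function $\cO(\cdot\,;p)$, every level set $Y$ satisfies
\[
z(Y)=\cO(X;p)-\cO(X\setminus Y;p)\ge1 .
\]
By \eqref{eq:layer}, $\ip{-t,z}\ge\|t\|_\infty$, and so
\begin{equation}\label{eq:coercive}
F(t)\le\sum_i\ip{a_i,x_i}+\ip{t,z}\le\sum_{i,j}|a_{ij}|s_j-\|t\|_\infty .
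\end{equation}
The maximizers thus form a nonempty compact set. Let $t^*$ be a minimal one.

\emph{The direction $e^{t^*}$ is the greatest.}
By minimality, $t^*$ satisfies Theorem~\ref{thm:char}(c), so $e^{t^*}$ is stable. Let $e^t$ be stable with $t\le\zeros$. Supermodularity and the optimality of $t^*$ give
\[
F(t\wedge t^*)\ge F(t)+F(t^*)-F(t\vee t^*)\ge F(t).
\]
Condition (c) for $t$ forces $t\wedge t^*=t$, that is, $e^t\le e^{t^*}$. The state determines $F$, and hence this direction.

\emph{Computation.}
After finding $X$, we obtain a point of each $B_i$ from Fact~\ref{fact:alg} with $Q_i=D_i(p)$, $c_i=\chi_X$ and infinite bounds. The exchange oracle of $B_i$ returns $0$ if exactly one of $j,k$ lies in $X$, and otherwise agrees with that of $D_i(p)$. Maximizing $F$ over $t\le\zeros$ is the Lagrangian dual of the linear program
\[
\min\Bigl\{\sum_i\ip{a_i,x_i}\Bigm| x_i\in\conv B_i\ (i\in N),\ \ \sum_ix_{ij}\ge s_j\ (j\in X)\Bigr\}.
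\]
The dual optimum is finite, so this program is feasible, and Fact~\ref{fact:alg} yields an integral optimal solution $(x_i)$. By complementary slackness and Fact~\ref{fact:set}(iii), a vector $t\le\zeros$ is dual optimal if and only if, for all $i\in N$ and $j,k\in X$,
\[
t_j=0\ \text{ if }\ \sum_{l\in N}x_{lj}>s_j,
\qquad
a_{ij}+t_j\le a_{ik}+t_k\ \text{ if }\ x_i-\chi_j+\chi_k\in B_i .
\]
These are $O(nm^2)$ difference constraints, which the exchange oracles let us list. Their solution set is closed under $\wedge$, so $t^*$ is its least element. One shortest-path computation finds it.
\end{proof}

\begin{remark}
Without frictions, $a_i=\zeros$ and $F(\zeros)=0$, so \eqref{eq:coercive} gives $t^*=\zeros$. The direction is then $\chi_X$, as in the auctions of~\cite{GS,Aus}.
\end{remark}

\section{Finite Convergence (Proof of Theorem~\ref{thm:finite})}\label{sec:finite}
We first show that the set of rising prices eventually stops changing.

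\begin{lemma}\label{lem:count}
In any sequence of steps satisfying \eqref{eq:step}, the pair $\bigl(X^*(p),\,\cO(X^*(p);p)\bigr)$ changes $O(nm\,s(M))$ times from one iterate to the next.
\end{lemma}
\begin{proof}
Consider a step from $p$ to $p'$, and put $X\coloneqq X^*(p)$ and $X'\coloneqq X^*(p')$. Along the step, $\cO(X;\cdot)$ is piecewise constant. It does not change on leaving a point (Lemma~\ref{lem:move}) and does not increase on arriving at one (Lemma~\ref{lem:local}), so it is nonincreasing. For $r\in[p,p')$ close to $p'$, we get
\[
\cO(X';p')\le\cO(X';r)\le\cO(X;r)\le\cO(X;p).
\]
If equality holds throughout, then $X'$ maximizes $\cO(\cdot\,;r)$, and so $X'\supseteq X$. Thus each change either lowers the maximum over-demand, which is an integer between $0$ and $n\,s(M)$, or keeps it and enlarges $X^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Suppose that the auction produces an infinite sequence $p^{k+1}=p^k+\lambda_kd^k$. It is increasing and bounded, so it converges to some $p^\infty$, and $p^k\lneq p^\infty$ for all $k$. The nonzero vectors $d^k$ depend only on the state, so they take finitely many values. In particular, $\sum_k\lambda_k<\infty$.

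By Lemma~\ref{lem:count}, and Lemma~\ref{lem:local} applied at $p^\infty$, there are $k_0$ and $X$ such that $X^*(r)=X$ for all $k\ge k_0$ and all $r\in[p^k,p^\infty)$. Choose $k\ge k_0$ with $d^k(M)$ smallest, and consider the average of the remaining directions,
\[
\bar d\coloneqq\frac{\sum_{l\ge k}\lambda_ld^l}{\sum_{l\ge k}\lambda_l}=\frac{p^\infty-p^k}{\sum_{l\ge k}\lambda_l}.
\]
It has support $X$ and points from $p^k$ to $p^\infty$, so it is stable at every point of $[p^k,p^\infty)$. Since $\bar d\le\ones$, the choice in Line~3 gives $\bar d\le d^k$. The choice of $k$ gives $\bar d(M)\ge d^k(M)$. Hence $\bar d=d^k$. Therefore iteration $k$ does not stop before $p^\infty$, contradicting $p^{k+1}\lneq p^\infty$.
\end{proof}

Theorems~\ref{thm:greatest}, \ref{thm:finite} and~\ref{thm:min} are the three parts of Theorem~\ref{thm:main}.

\section{Concluding Remarks}\label{sec:conclusion}
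The classical auctions raise every price in $X^*(p)$ at unit speed. Under frictions it is enough to come as close to unit speed as stability permits, and this can be done for all goods at once. The averaging argument gives no useful bound on the number of iterations. We do not know whether that number is polynomial in $n$, $s(M)$ and the number of linear pieces.

\appendix
\section{Example of an Infinite Run}\label{app:example}
Algorithm~2 of~\cite{OS} takes a small $\gamma>0$ and finds the least minimizer $z=\chi_X+\gamma t$ of
\[
\mathcal L(z)\coloneqq\sum_{i\in N}\max_{x\in P_i}\sum_{j\in M}\bigl(1-\gamma\log q'_{ij}(p_j)-z_j\bigr)x_j+\ip{s,z}\qquad(z\ge\zeros),
\]
where $P_i$ is the set of bundles lying below a minimal element of $D_i(p)$. It returns the direction with entries $e^{t_j}$ on $X=X^*(p)$. We show that the auction need not terminate when this direction is followed until stability fails.

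\begin{example}
There are two goods with unit supply and six unit-demand buyers. Payments are linear, $q_{ij}(p_j)=\alpha_{ij}p_j$.
\[
\begin{array}{c|ccccc}
\text{buyer } i&1&2&3&4&5\text{ and }6\\\hline
(\alpha_{i1},\alpha_{i2})&(1,1)&(1,1)&(1,2)&(2,1)&(1/2,\,1/2)\\
(v_i(\chi_1),v_i(\chi_2))&(3,0)&(0,2)&(3,3)&(5,2)&(2,\,3/2)
\end{array}
\]
Put $w\coloneqq(2,1)-p$, and consider prices with $w_1,w_2>0$. Buyer~1 needs good~1, and buyer~2 needs good~2. Each buyer $i\ge3$ gets utility $1+\alpha_{ij}w_j$ from good $j$. Hence $\cO(M;p)=4$. If $w_1\le2w_2$, then buyers~2 and~3 can do without good~1, so $\cO(\{1\};p)\le3$. If $w_1>2w_2$, then $\cO(\{1\};p)=4$. In terms of $w$, the slopes and minimal demands are symmetric in the two goods. Therefore
\[
X^*(p)=M\iff 1/2\le w_1/w_2\le2 .
\]

Suppose that $w=c\,(2,1)$ with $c>0$, as at the start. Buyers 1, 4, 5 and~6 choose good~1, buyer~2 chooses good~2, and buyer~3 is indifferent. Write $\ell\coloneqq\log2$ and $y^+\coloneqq\max\{y,0\}$. Then $\mathcal L(\ones+\gamma t)=2+\gamma g(t)$, where
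\begin{align*}
g(t)&=(-t_1)^++(-t_2)^++\max\{0,-t_1,-\ell-t_2\}+(-\ell-t_1)^++2(\ell-t_1)^++t_1+t_2\\
&\ge\bigl[2(\ell-t_1)^++t_1\bigr]+\bigl[t_2^++(-\ell-t_2)^+\bigr]\ge\ell .
\end{align*}
We have $g(t)=\ell$ exactly when $t_1=\ell$ and $-\ell\le t_2\le0$. The least minimizer is $(\ell,-\ell)$, so the direction is $(2,1/2)$.

Along this direction, $w_1/w_2$ decreases from $2$. The direction stays stable until the ratio reaches $1/2$. This happens at step size $6c/7$, where $w=\frac27c\,(1,2)$. By symmetry, the next direction is $(1/2,2)$, and the next step ends at $w=(\frac27)^2c\,(2,1)$. The prices thus zigzag toward $(2,1)$ and never reach it.
\end{example}

The proof of \cite[Proposition~5.3]{OS} treats the dual solution from the start of a step as the least optimal one for as long as the direction stays stable. In the example this fails after $w_1=w_2$, where buyers~5 and~6 switch goods without disturbing stability. On the same market, Algorithm~\ref{alg:auction} chooses $(1,1/2)$ and reaches $(2,1)$ in one step.

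\section{The Original Direction with Shorter Steps}\label{app:original}
In the notation of Section~\ref{sec:direction}, define
\[
G_p(t)\coloneqq\sum_{i\in N}\min_{x\in B_i}\ip{(a_i+t)\wedge\zeros,\,x}-\ip{t,s}\qquad(t\in\R^X).
\]
This function is concave. It is supermodular because $t\mapsto(a_i+t)\wedge\zeros$ preserves $\vee$ and $\wedge$. It differs from $F(t\wedge\zeros)-\ip{t\vee\zeros,s}$ by a bounded amount, so by \eqref{eq:coercive} it tends to $-\infty$ as $\|t\|_\infty\to\infty$. Hence it has a least maximizer $t(p)$, which depends only on the state.

Oki and Sato describe their direction as $e^{t(p)}$ in \cite[Lemma~4.10]{OS}, and we take this description as its definition. A \emph{short step} from $p$ ends at the farthest point $p'$ along the direction such that the state is constant strictly between $p$ and $p'$.

\begin{proposition}
The direction $e^{t(p)}$ is stable at $p$. The auction that takes short steps along these directions reaches the minimum equilibrium price vector in finitely many iterations.
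\end{proposition}
\begin{proof}
Put $t\coloneqq t(p)$ and $r\coloneqq p+\varepsilon e^t$ with $\varepsilon>0$ small. For any $t'$, a minimizer of $\ip{a_i+t',x}$ over $B_i$ also minimizes $\ip{(a_i+t')\wedge\zeros,x}$. Indeed, after a large multiple of $\chi_X$ is added to both vectors, each level set of the second is a level set of the first. For $t'$ near $t$, such a minimizer lies in $D_i(r)$ by Lemma~\ref{lem:move}. So replacing $B_i$ by $D_i(r)$ does not change $G_p$ near $t$. For nonempty $Y\subseteq X$ and small $\xi>0$, it follows that
\[
0<G_p(t)-G_p(t-\xi\chi_Y)\le\xi\,\cU(Y;r).
\]
By Theorem~\ref{thm:char}, $e^t$ is stable. Hence $X^*(r)=X$, and $G_r=G_p$ near $t$. By concavity, $G_r$ has the same maximum value and the same least maximizer as $G_p$.

Short steps satisfy \eqref{eq:step}, so the proof of Theorem~\ref{thm:min} applies and only termination remains. Suppose that the run is infinite. The slopes are eventually constant, and by Lemma~\ref{lem:count} so are $X=X^*(p)$ and $\cO(X;p)$. In a later step from $p$ to $p'$, we have $D_i(r)\subseteq D_i(p')$ and $\cO(X;r)=\cO(X;p')$. So every point of $D_i(r)$ minimizes $x(X)$ over $D_i(p')$, and $G_{p'}\le G_r$.

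Thus $\max G_p$ is nonincreasing along the run. There are finitely many states, so it is eventually constant. From then on, every maximizer of $G_{p'}$ maximizes $G_r$, which gives $t(p')\ge t(p)$. Hence $t(p)$ is eventually constant as well. All later iterates then lie on one bounded segment, along which the state changes only finitely often. This is a contradiction.
\end{proof}

\end{document}
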